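# Near-Optimal Posted Prices for Electric Vehicle Charging Stations with Ordered Power Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A public charging station must decide which port each electric vehicle (EV) occupies, and this decision is binary. Jiang et al. (2026) price it through copositive duality. Their mechanism is offline, requires solving an NP-hard problem, and is individually rational under a strong duality assumption. We remove all three restrictions, at an arbitrarily small loss in welfare, when the chargers can be ordered by power.

Suppose that the chargers' power profiles form $w$ chains under pointwise comparison; $w=1$ whenever each charger has a constant rating. EVs arrive in time order, with independent private types drawn from known finite distributions. For fixed $w$ and $\varepsilon>0$, we compute in polynomial time a posted-price mechanism that is revenue-adequate and individually rational. With ties broken as the operator recommends, it achieves at least $1-\varepsilon$ times the expected welfare of the best online policy. The number of chargers is arbitrary, and no two need be alike. At most $m=(2w/\varepsilon)^{O(1/\varepsilon)}$ chargers carry state-dependent fees, and the running time is exponential only in $m$. All other access fees are time-of-use prices from a linear program.

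With known demand, we obtain a deterministic polynomial-time approximation scheme for the charging problem for each fixed $w$. Unless P = NP, there is no fully polynomial scheme even for $w=1$, and no polynomial-time constant ratio above $19/20$ when $w$ is unrestricted.

**Keywords:** electric vehicle charging, pricing mechanism, approximation scheme, reusable resources

## 1. Introduction

A charging station sells two things: energy, which is divisible, and access to a port, which is not. Prices taken from a convex relaxation ignore the second feature. Jiang et al. (2026) account for it by writing the station's mixed-integer linear program (MILP) as a completely positive program and reading prices from the copositive dual. They identify online operation and scalability as open directions.

In this paper, we show that both can be achieved with almost no loss of welfare. The reason is a physical feature of their model: a faster charger can execute every schedule that a slower one can. We use this to merge all but a few chargers into large pools, even if every charger has a different rating. Ordinary marginal prices work for the pools. Discreteness has to be treated exactly only on a *core* of the fastest chargers, whose size does not grow with the station, the demand or the horizon.

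Our main result, Theorem 3, assumes independent arrivals with known finite distributions and a fixed number of ordered chains of chargers. It gives polynomial-time posted prices that achieve a $1-\varepsilon$ fraction of the optimal online welfare, with ties broken by the operator. It needs neither strong duality nor a large supply of identical chargers. To our knowledge, it is the first approximation scheme for this problem with an unbounded number of power ratings, online or offline. The result is structural rather than practical, since the core size is exponential in $1/\varepsilon$.

**Related Work:** Three lines of work are closest to ours.

**Pricing in discrete markets:** Jiang et al. (2026) build on Burer (2009) and Guo et al. (2025). Guo et al. (2026) obtain tractable prices from semidefinite relaxations, and Ghosh et al. (2026) relate copositive prices to convex hull prices. The mechanism of Jiang et al. targets the exact offline optimum for arbitrary power profiles. Theorem 5 shows that a polynomial-time mechanism can retain neither exactness nor, if it is near-optimal, arbitrary profiles, unless P = NP.

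**Interval scheduling:** The offline problem is fixed interval scheduling with machine-dependent values (Kolen et al., 2007). Dynamic programming takes time exponential in the number of machines (Arkin and Silverberg, 1987), and the problem is W[1]-hard in that parameter (Hermelin et al., 2022). The best published polynomial-time ratio that we know of for ordered chargers is $1-1/e$, inherited from more general problems (Bhatia et al., 2007; Fleischer et al., 2011).

**Online allocation:** For reusable resources, Rusmevichientong et al. (2020) achieve half the value of the optimal policy. Feng et al. (2022) obtain ratios tending to one when every resource has many identical copies; see also Aminian et al. (2026) for posted-price implementations. Online Bayesian matching without reuse admits the ratio $0.678$ (Braverman et al., 2025), and it is PSPACE-hard to approximate within some constant (Papadimitriou et al., 2021). Shumsky and Zhang (2009) and Yu et al. (2015) study optimal policies for allocating non-reusable capacity with upgrades.

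The closest approximation scheme is that of Anari et al. (2019), for selection under laminar constraints of bounded depth. There, each buyer wants one product and units are not returned. We borrow their principle of enforcing small constraints exactly and large ones in expectation. Our problem initially has no large constraints, and a driver can choose between the two tiers. We create large constraints by a grouping argument of the kind used in bin packing (Fernandez de la Vega and Lueker, 1981), combined with shifting (Hochbaum and Maass, 1985). Feeding LP multipliers into a small dynamic program is a familiar heuristic (Liu and van Ryzin, 2008), which we prove near-optimal in this setting.

Section 2 states the model and Section 3 defines the mechanism. Section 4 establishes its guarantees. Section 5 treats known demand, a shared power limit, and hardness.

## Notation

| Symbol | Meaning |
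|---|---|
| $i\in\{1,\dots,I\}$ | EVs, in order of arrival |
| $j\in\{1,\dots,J\}$ | Chargers |
| $t\in\{1,\dots,T\}$ | Time slots |
| $v_i,\ e_i$ | Valuation and energy request |
| $W_i=[t_i^-,t_i^+]$, $s_i(t)$ | Parking window and its indicator |
| $G_j(t),\ \pi(t)$ | Charger limit and grid price, both nonnegative |
| $L$ | Largest possible number of slots in a window |
| $w$ | Number of chains of chargers |
| $N$ | Length of the input, whose data are rational |

## 2. Problem Formulation

We use the physical model of Jiang et al. (2026). An admitted EV occupies one charger throughout its window. It obtains $v_i\ge0$ if it receives $e_i$ units of energy in that window. Welfare is total value minus electricity cost.

The arrival slots $t_1^-\le\dots\le t_I^-$ are known. The type $\theta_i=(v_i,e_i,t_i^+)$ is private. Types are independent, and their distributions are known, finite and explicitly listed. A type with $v_i=0$ represents an arrival that does not occur, so the number and times of actual arrivals may be random.

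### 2.1 Assignment Formulation

Sessions on one charger are disjoint in time, so each energy schedule can be optimized separately. The net value of EV $i$ at charger $j$ is

$$
a_{ij}(\theta_i)=\max\Big\{0,\ v_i-\min\Big\{\sum_{t\in W_i}\pi(t)p(t):\ \sum_{t\in W_i}p(t)\ge e_i,\ \ 0\le p\le G_j\Big\}\Big\},
$$

where $\min\emptyset=+\infty$. For known types, the charging MILP is equivalent to

$$
\max\ \sum_{i,j}a_{ij}x_{ij}\quad\text{s.t.}\quad \sum_i s_i(t)x_{ij}\le1\ \ \forall j,t,\qquad \sum_jx_{ij}\le1\ \ \forall i,\qquad x_{ij}\in\{0,1\}. \tag{1}
$$

An *online policy* observes $\theta_i$ when EV $i$ arrives, and irrevocably assigns it to a free charger or rejects it. Let $\mathrm{OPT}$ be the largest expected welfare of such a policy. This benchmark faces no incentive or computational constraints. If the types are deterministic, it equals the optimal value of (1).

### 2.2 Ordered Chargers

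A *chain* is a list of chargers in which each profile is pointwise at least the next. The position of a charger in its list is its *rank*. By the definition of $a_{ij}$,

$$
j\text{ precedes }j'\text{ in a chain}\quad\Longrightarrow\quad a_{ij}(\theta)\ge a_{ij'}(\theta)\quad\text{for all }i,\theta. \tag{2}
$$

We fix a partition of the chargers into $w$ chains. A smallest partition can be found by bipartite matching. Constant ratings give $w=1$, however many different ratings there are. So do the profiles $g_jf(t)$ and $\min\{g_j,f(t)\}$ for a common curve $f\ge0$.

## 3. Our Pricing Mechanism

Fix an integer $n\ge5$, put $\delta=1/n$, and define

$$
B_0=\lceil 2n\ln(2wn^2)\rceil,\qquad B_h=B_0(1+nw)^h,\qquad r_h=n\sum_{l=0}^{h-1}B_l .
$$

Thus $r_0=0$ and $wr_h=B_h-B_0$. We construct one mechanism for each *level* $h\in\{0,\dots,n-1\}$.

**Core and pools.** The core $\mathcal C$ consists of the chargers of rank at most $r_h$. Divide the rest of each chain, in order, into *blocks* of sizes

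$$
nB_h,\quad (n+1)B_h,\quad (n+2)B_h,\quad\dots
$$

The last block of a chain may be incomplete, in which case it is not offered for sale. Every complete block is a *pool*. Pool $k$ has $c_k$ chargers and is operated at the profile of its slowest member. Write $a_{ik}$ for the net value at that profile.

The construction has three properties:

- **(B1)** $|\mathcal C|\le B_h\le\delta c_k$ for every pool $k$.
- **(B2)** The block following pool $k$ has at most $(1+\delta)c_k$ chargers. Each of its chargers $j$ satisfies $a_{ij}\le a_{ik}$.
- **(B3)** The first block of a chain consists of its ranks in $(r_h,r_{h+1}]$. First blocks at different levels are therefore disjoint.

**Pool prices.** Ignore the core and solve the linear program

$$
\begin{aligned}
\max_{y\ge0}\quad&\sum_{i,k}\mathbb E\,[a_{ik}(\theta_i)\,y_{ik}(\theta_i)]\\
\text{s.t.}\quad&\sum_ky_{ik}(\theta)\le1&&\forall i,\theta,\\
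&\sum_i\mathbb E\,[s_i(t)\,y_{ik}(\theta_i)]\le(1-\delta)c_k&&\forall k,t.
\end{aligned} \tag{3}
$$

Take an optimal $y$ that vanishes wherever $a_{ik}=0$. Let $\lambda_{kt}\ge0$ be optimal multipliers of the last constraints. The best surplus obtainable from a pool or by leaving is

$$
u_i(\theta_i)=\max\Big\{0,\ \max_k\Big(a_{ik}(\theta_i)-\sum_{t\in W_i}\lambda_{kt}\Big)\Big\}.
$$

Using independent randomness, draw a *tentative choice* $\kappa_i$. It is pool $k$ with probability $y_{ik}(\theta_i)$, and is to leave otherwise. Put $\chi_{ikt}=s_i(t)\mathbf 1\{\kappa_i=k\}$. Feasibility and complementary slackness give:

- **(P1)** The choice $\kappa_i$ yields surplus exactly $u_i$.
- **(P2)** $\sum_i\mathbb E\chi_{ikt}\le(1-\delta)c_k$, with equality whenever $\lambda_{kt}>0$.

**Core prices.** The core state $\sigma=(\sigma_j)_{j\in\mathcal C}$ records the last booked slot of each core charger. Initially $\sigma=\mathbf 0$. Charger $j$ is free for EV $i$ if $\sigma_j<t_i^-$. Let $\sigma[j,d]$ denote the state with $\sigma_j$ replaced by $d$. Set $V_{I+1}=0$ and

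$$
V_i(\sigma)=\mathbb E\max\Big\{u_i+V_{i+1}(\sigma),\ \max_{j\in\mathcal C\text{ free}}\big(a_{ij}+V_{i+1}(\sigma[j,t_i^+])\big)\Big\}. \tag{4}
$$

This is the dynamic program for the core alone, with $u_i$ as the outside option of EV $i$. We call the resulting mechanism *tiered marginal pricing* (TMP).

**Definition 1 (TMP).** Before learning $\theta_i$, the operator posts the following menu for every departure slot $d$.

- Each free core charger $j$ is offered at the access fee
$$\rho_{ij}(\sigma,d)=V_{i+1}(\sigma)-V_{i+1}(\sigma[j,d]).$$
- If every pool has a free charger, the pools are *open*, and pool $k$ is offered at the access fee $\sum_{t=t_i^-}^{d}\lambda_{kt}$. Otherwise no pool is offered to this EV.
- Energy is billed at $\pi(t)$, and leaving is free.

A booking must cover the EV's stay. The default recommendation is $\kappa_i$ if the pools are open, and to leave otherwise. If a core charger gives strictly greater surplus, the operator recommends the best such charger instead, taking the lowest index among ties. A recommended booking ends at $t_i^+$ and uses a cheapest feasible energy schedule.

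TMP is always feasible. Earlier bookings begin no later than $t_i^-$, so a charger that is free on arrival is free throughout the window.

## 4. Main Results

The lemmas in this section are proved in Appendix A.

### 4.1 Revenue Adequacy

**Lemma 1.** *Every access fee is nonnegative and nondecreasing in $d$.*

**Theorem 1 (Revenue Adequacy).** *At every level and in every realization, payments under TMP cover the operator's electricity cost.*

*Proof.* Each EV pays the grid cost of its own energy, plus an access fee that is nonnegative by Lemma 1. No other energy is drawn. ∎

### 4.2 Individual Rationality

**Theorem 2 (Individual Rationality).** *At every level and in every realization, the recommended option gives the EV nonnegative surplus and is a best option on its menu. With its arrival fixed, an EV cannot gain by misreporting its type.*

*Proof.* By Lemma 1, booking beyond $t_i^+$ brings no benefit. By (P1), the default is a best option outside the core. The operator compares it with all core options, and leaving is always available. The menu does not depend on the EV's report, so a false report can only select another option from the same menu. ∎

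### 4.3 Near-Optimal Welfare

Associate with level $h$ the number

$$
U_h=V_1(\mathbf 0)+\sum_{k,t}c_k\lambda_{kt}.
$$

We show that TMP nearly attains $U_h$, and that some $U_h$ nearly bounds $\mathrm{OPT}$.

**Lemma 2.** *Each EV finds the pools closed with probability at most $\delta$.*

The pool sizes grow, so their probabilities of being full are summable. Fullness matters only at the EV's own arrival, so the horizon plays no role.

**Lemma 3.** *If EVs follow the recommendations, TMP at level $h$ has expected welfare at least $(1-3\delta)U_h$.*

The core diverts demand from the pools in a way that can be strongly correlated over time. We do not need to control this correlation. At most $|\mathcal C|$ diverted EVs are present in any slot, which is small relative to every pool.

**Lemma 4.** *Fix an optimal online policy. Let $D_h$ be its expected welfare from chargers with ranks in $(r_h,r_{h+1}]$. Then $\mathrm{OPT}-D_h\le(1+\delta)U_h$.*

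**Theorem 3 (Near-Optimal Welfare).** *Consider the model of Section 2, with independent types and $w$ chains. For $\varepsilon\in(0,1)$, let $n=\lceil5/\varepsilon\rceil$ and*

$$
m=B_{n-1}=(2w/\varepsilon)^{O(1/\varepsilon)}.
$$

*Run TMP at a level maximizing $U_h$, with ties broken as recommended. Then:*

1. *Its expected welfare is at least $(1-\varepsilon)\mathrm{OPT}$.*
2. *At most $m$ chargers have state-dependent fees.*
3. *It can be computed and run in time $(L+1)^m\,\mathrm{poly}(N,1/\varepsilon)$, which is polynomial for fixed $w$ and $\varepsilon$.*

*Proof.* By (B3), $\sum_{h=0}^{n-1}D_h\le\mathrm{OPT}$. Hence some level has $D_h\le\delta\,\mathrm{OPT}$. By Lemmas 3 and 4, the expected welfare at the chosen level is at least

$$
(1-3\delta)\max_hU_h\ \ge\ \frac{(1-3\delta)(1-\delta)}{1+\delta}\,\mathrm{OPT}\ \ge\ (1-5\delta)\,\mathrm{OPT}.
$$

This proves the first claim. The second follows from (B1).

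Each level requires one LP of polynomial size and the recursion (4). The value $V_i(\sigma)$ depends on $\sigma_j$ only through $\max\{\sigma_j,t_i^--1\}$. In a reachable state, this quantity lies between $t_i^--1$ and $t_i^-+L-1$. There are therefore at most $(L+1)^m$ states per arrival, and all values have polynomial bit length. Finally, $L\le T\le N$. ∎

The welfare argument uses the charging model only through (2). As an allocation algorithm, it applies to any reusable units that form a fixed number of quality chains, provided that the length of use is known on arrival and does not depend on the unit. Taking $t_i^+=T$ gives an approximation scheme for online Bayesian matching with ordered weights.

## 5. Extensions and Limits

The corollaries and theorems in this section are proved in Appendix B.

### 5.1 Known Demand and Time-of-Use Prices

In the offline setting of Jiang et al. (2026), randomization is unnecessary.

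**Corollary 1.** *For fixed $w$ and $\varepsilon$ and deterministic types, a deterministic polynomial-time algorithm finds a solution of (1) with value at least $(1-\varepsilon)\mathrm{OPT}$, together with sequential TMP menus that support it in the sense of Theorems 1 and 2.*

At level $0$ the core is empty, so all fees are time-of-use prices. They suffice whenever the fastest chargers account for a small share of welfare, even against a planner who knows the future.

**Corollary 2.** *Let $\mathrm{OPT}^{\mathrm{off}}$ be the expected optimal value of (1). Let $D$ be the part of it earned on the first $r_1=O(n^2\log(wn))$ chargers of each chain. With ties broken as recommended, TMP at level $0$ has expected welfare at least $(1-4/n)(\mathrm{OPT}^{\mathrm{off}}-D)$.*

In general, fixed fees do not suffice, as a standard single-threshold example shows. Take one charger, one slot and free energy. Three EVs arrive in order. The first has value $1$, the second has value $1/\eta$ with probability $\eta$ and $0$ otherwise, and the third has value $1-\eta$. Rejecting the first gives welfare $1+(1-\eta)^2$. If the charger is offered at one fixed fee until it is taken, a fee below $1$ admits the first EV, and any other fee excludes the third. The expected welfare is then at most $1$.

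### 5.2 A Shared Power Limit

Suppose that a transformer imposes the additional constraint $\sum_jp_j(t)\le P(t)$, where $p_j(t)$ is the energy delivered by charger $j$. Let $\mathrm{OPT}_P$ be the optimal online welfare under this constraint. The benchmark may revise energy schedules as new EVs arrive. TMP extends to this setting if the limit is large relative to a single charger.

**Theorem 4.** *Let $n=\lceil7/\varepsilon\rceil$, $m=B_{n-1}$ and $G_{\max}=\max_{j,t}G_j(t)$. In the setting of Theorem 3, suppose that*

$$
P(t)\ \ge\ G_{\max}\cdot\max\{\,n(m+1),\ 4n^2\ln(nL)\,\}\qquad\forall t.
$$

*Then a variant of TMP with a time-of-use energy surcharge never violates the limit, is revenue-adequate, and is individually rational. With ties broken as recommended, its expected welfare is at least $(1-\varepsilon)\mathrm{OPT}_P$. It can be computed in time $(L+1)^m\,\mathrm{poly}(N,1/\varepsilon)$.*

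### 5.3 Computational Limits

Neither the loss $\varepsilon$ nor the restriction on $w$ can be removed from Theorem 3.

**Theorem 5.** *The following statements hold even for deterministic types and $\pi=0$.*

1. *With constant ratings, and hence $w=1$, problem (1) is strongly NP-hard. It has no fully polynomial approximation scheme unless P = NP.*
2. *Fix rational $\gamma,\eta>0$. If $w$ is unrestricted, approximating (1) within $19/20+\eta$ is NP-hard, even when every $G_j(t)$ belongs to $\{1,1+\gamma\}$.*

The first statement is a translation of a known coloring result. The second uses the usual gadget with one resource per literal, as in Papadimitriou et al. (2021), and realizes it with nearly identical power profiles.

## 6. Conclusion

When chargers form a fixed number of chains and arrivals are independent with known distributions, binary station access can be priced online, in polynomial time, with an arbitrarily small welfare loss. The fastest few chargers are priced by their dynamic opportunity cost, and the others by LP marginal prices.

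Our running time is doubly exponential in $1/\varepsilon$, and we do not know whether a core of size polynomial in $1/\varepsilon$ suffices. Small shared power limits, advance reservations, and stays whose length depends on the charger also remain outside our results.

## Appendix A. Helping Lemmas

Under TMP, let $\sigma^i$ be the core state when EV $i$ arrives, and let $O_i$ indicate that the pools are open. Both are determined by the pairs $(\theta_l,\kappa_l)$ with $l<i$. They are therefore independent of $(\theta_i,\kappa_i)$.

**Proof of Lemma 1.** We show by backward induction that $V_i$ is nonincreasing in each coordinate. This holds for $V_{I+1}$. If $\sigma\le\sigma'$, every charger free in $\sigma'$ is free in $\sigma$, and $\sigma[j,d]\le\sigma'[j,d]$. Each term in (4) for $\sigma'$ is thus at most the corresponding term for $\sigma$.

For a free charger, $\sigma_j<t_i^-\le d$. Its fee is consequently nonnegative and nondecreasing in $d$. The same holds for the pools because $\lambda\ge0$. ∎

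**Proof of Lemma 2.** Define

$$
X_{ik}=\sum_{l<i}\chi_{l,k,t_i^-},\qquad Z_i=\sum_k(1-\delta)^{c_k-X_{ik}}.
$$

An EV enters pool $k$ only if that pool is its tentative choice. If the pool is full when EV $i$ arrives, then $X_{ik}\ge c_k$. Hence $1-O_i\le Z_i$.

For any random variable $Y\in[0,1]$, convexity gives

$$
\mathbb E(1-\delta)^{-Y}\le1+\frac{\delta}{1-\delta}\,\mathbb EY\le\exp\Big(\frac{\delta}{1-\delta}\,\mathbb EY\Big).
$$

The summands of $X_{ik}$ are independent, and their total mean is at most $(1-\delta)c_k$ by (P2). Therefore

$$
\mathbb E(1-\delta)^{c_k-X_{ik}}\le\big((1-\delta)e^{\delta}\big)^{c_k}\le e^{-\delta^2c_k/2}. \tag{A.1}
$$

Sum over the pools of all chains. Using $1/(1-e^{-x})\le1+1/x$ and $B_h\ge2n\ln(2wn^2)\ge2n$, we obtain

$$
\mathbb EZ_i\le w\sum_{l\ge0}e^{-B_h(n+l)/(2n^2)}\le w\,e^{-B_h/(2n)}\Big(1+\frac{2n^2}{B_h}\Big)\le\frac{1+n}{2n^2}\le\delta. \tag{A.2}
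$$

∎

**Proof of Lemma 3.** Energy is billed at cost, so welfare is the sum of EV surpluses, core fees and pool fees.

First consider surpluses and core fees. If the pools were open, EV $i$ would obtain

$$
g_i=\max\Big\{u_i,\ \max_{j\in\mathcal C\text{ free}}\big(a_{ij}-\rho_{ij}(\sigma^i,t_i^+)\big)\Big\}.
$$

Closing the pools replaces $u_i$ by $0$ in this maximum. Its actual surplus is thus at least $g_i-(1-O_i)u_i$. The core fee that it pays is

$$
F_i=V_{i+1}(\sigma^i)-V_{i+1}(\sigma^{i+1}),
$$

which is zero if it does not use the core. Subtracting $V_{i+1}(\sigma)$ from both sides of (4) gives $\mathbb E[g_i\mid\sigma^i]=V_i(\sigma^i)-V_{i+1}(\sigma^i)$. The sum therefore telescopes:

$$
\mathbb E\sum_i(g_i+F_i)=V_1(\mathbf 0). \tag{A.3}
$$

Next consider pool fees. An EV with $O_i\chi_{ikt}=1$ occupies either pool $k$ or a core charger during slot $t$. The number of EVs in pool $k$ during that slot is thus at least $\sum_iO_i\chi_{ikt}-|\mathcal C|$. In every realization, welfare is at least

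$$
\sum_i(g_i+F_i)-\sum_i(1-O_i)u_i+\sum_{k,t}\lambda_{kt}\Big(\sum_iO_i\chi_{ikt}-|\mathcal C|\Big). \tag{A.4}
$$

Always taking the first term in (4) shows that $V_1(\mathbf 0)\ge\sum_i\mathbb Eu_i$. By independence and Lemma 2,

$$
\mathbb E\sum_i(1-O_i)u_i\le\delta\sum_i\mathbb Eu_i\le\delta V_1(\mathbf 0).
$$

Whenever $\lambda_{kt}>0$, independence, Lemma 2, (P2) and (B1) give

$$
\mathbb E\sum_iO_i\chi_{ikt}-|\mathcal C|\ \ge\ (1-\delta)^2c_k-\delta c_k\ \ge\ (1-3\delta)c_k.
$$

Taking expectations in (A.4) completes the proof. ∎

**Proof of Lemma 4.** Run the optimal policy, and denote its core states by $\hat\sigma^i$. Set $R_i=a_{ij}$ if it assigns EV $i$ to a core charger $j$, and $R_i=u_i\ge0$ otherwise.

Whatever the policy decides, $R_i+V_{i+1}(\hat\sigma^{i+1})$ is one of the terms in the maximum in (4) at state $\hat\sigma^i$. Since $\theta_i$ is independent of the past,

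$$
\mathbb E\,[R_i+V_{i+1}(\hat\sigma^{i+1})]\le\mathbb E\,V_i(\hat\sigma^i).
$$

Summing over $i$ gives $\mathbb E\sum_iR_i\le V_1(\mathbf 0)$.

Now consider an EV assigned to a charger $j$ outside the core and outside the first blocks. The preceding block in that chain is complete, so it is a pool $k$. By (B2) and the definition of $u_i$,

$$
a_{ij}\le a_{ik}\le u_i+\sum_{t\in W_i}\lambda_{kt}=R_i+\sum_{t\in W_i}\lambda_{kt}.
$$

In each slot, at most $(1+\delta)c_k$ EVs occupy the block following pool $k$. Summing over all EVs served outside the first blocks, including those in the core, yields

$$
\mathrm{OPT}-D_h\le\mathbb E\sum_iR_i+(1+\delta)\sum_{k,t}c_k\lambda_{kt}\le(1+\delta)U_h.
$$

∎

## Appendix B. Proofs for Section 5

**Proof of Corollary 1.** We use the method of pessimistic estimators (Raghavan, 1988). Choose $n$ and $h$ as in Theorem 3. With deterministic types, (A.3) holds without the expectation, for every vector $\kappa$ of tentative choices. The coefficients of $O_i$ in (A.4) are nonnegative, and $O_i\ge1-Z_i$. Welfare is therefore at least

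$$
\Phi(\kappa)=V_1(\mathbf 0)-\sum_iZ_iu_i+\sum_{k,t}\lambda_{kt}\Big(\sum_i(1-Z_i)\chi_{ikt}-|\mathcal C|\Big).
$$

The variable $Z_i$ is independent of $\kappa_i$, and $\mathbb EZ_i\le\delta$ by (A.2). The calculation in Lemma 3 thus gives $\mathbb E\Phi\ge(1-3\delta)U_h\ge(1-\varepsilon)\mathrm{OPT}$.

The function $\Phi$ is a sum of polynomially many products of functions of single choices $\kappa_l$. Its conditional expectations can be computed exactly in polynomial time. Fix the choices one at a time, each to a value of positive probability that does not decrease the conditional expectation. Running TMP with these choices gives the required solution. Property (P1) still holds, so Theorems 1 and 2 apply. ∎

**Proof of Corollary 2.** The proof of Lemma 4 uses the fact that the policy is online only to show $\mathbb E\sum_iR_i\le V_1(\mathbf 0)$. With an empty core, $R_i=u_i$, and this holds with equality for every allocation rule. Hence $\mathrm{OPT}^{\mathrm{off}}-D\le(1+\delta)U_0$. Apply Lemma 3 and $(1-3\delta)/(1+\delta)\ge1-4\delta$. ∎

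**Proof of Theorem 4.** Scale energy so that $G_{\max}=1$.

*Mechanism.* Let $G_k$ be the profile of pool $k$. Add variables $p_{ikt}(\theta)$ to (3), subject to

$$
0\le p_{ikt}\le s_i(t)G_k(t)y_{ik},\qquad \sum_tp_{ikt}\ge e_iy_{ik},\qquad \sum_{i,k}\mathbb E\,p_{ikt}\le(1-2\delta)P(t).
$$

Replace the objective by $\sum_{i,k}\mathbb E[v_iy_{ik}-\sum_t\pi(t)p_{ikt}]$, and take an optimal solution that vanishes on types with $v_i=0$. Let $\mu_t\ge0$ be the multipliers of the last constraints. Bill energy at $\pi(t)+\mu_t$, and compute $a$, $u$ and $V$ at this tariff.

A tentative choice of pool $k$ now includes the schedule $p_{ikt}/y_{ik}$. For each $(i,\theta)$, the LP solution maximizes that type's term in the Lagrangian. The maximum is $u_i$, and the term is the average surplus of the tentative choices. Hence (P1) still holds. So does (P2), and the new constraint is tight whenever $\mu_t>0$.

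In addition to the original rule, close the pools to EV $i$ if the energy already booked in the pools exceeds $(1-\delta)P(t)$ in any of the $L$ slots beginning at $t_i^-$.

*Feasibility and incentives.* Pool bookings never exceed $(1-\delta)P(t)+1$, and the core draws at most $m$. Since $m+1\le\delta P(t)$, the limit is respected. The proofs of Theorems 1 and 2 and the running-time bound apply as before.

*Lower bound.* The tentative energy bookings in a slot are independent across EVs and lie in $[0,1]$. Their total mean is at most $(1-2\delta)P(t)\le(1-\delta)^2P(t)$. Apply the calculation in (A.1), with $(1-\delta)P(t)$ in place of $c_k$, and Markov's inequality. The probability that this slot causes a closure is at most $e^{-\delta^2P(t)/4}\le\delta/L$. Each EV therefore finds the pools closed with probability at most $2\delta$.

Welfare now also includes the surcharge revenue. Diversion to the core reduces pool energy by at most $m\le\delta P(t)$ in each slot. The argument of Lemma 3 bounds expected welfare below by

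$$
(1-2\delta)V_1(\mathbf 0)+\big[(1-2\delta)(1-\delta)-\delta\big]\sum_{k,t}c_k\lambda_{kt}+\big[(1-2\delta)^2-\delta\big]\sum_tP(t)\mu_t.
$$

This is at least $(1-5\delta)U_h'$, where $U_h'=V_1(\mathbf 0)+\sum_{k,t}c_k\lambda_{kt}+\sum_tP(t)\mu_t$.

*Upper bound.* Fix a policy attaining $\mathrm{OPT}_P$, and define $D_h$ using its welfare at the true tariff $\pi$. A session on charger $j$ with realized schedule $p$ contributes at most $a_{ij}+\sum_t\mu_tp(t)$, where $a_{ij}$ is computed at the surcharged tariff. The second terms sum to at most $\sum_tP(t)\mu_t$. Bounding the first terms as in Lemma 4 gives $\mathrm{OPT}_P-D_h\le(1+\delta)U'_h$.

The policy's expected welfare from ranks above $r_n$ is nonnegative. Otherwise it could be improved by delivering no energy there and leaving all other decisions unchanged. Hence $\sum_hD_h\le\mathrm{OPT}_P$. Choosing a level that maximizes $U_h'$ gives the ratio $(1-5\delta)(1-\delta)/(1+\delta)\ge1-7\delta\ge1-\varepsilon$. ∎

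**Proof of Theorem 5.** *Statement 1.* Bonomo et al. (2009) prove that the following problem is NP-complete: given an interval graph and a positive integer $b_i$ for each vertex, decide whether there is a proper coloring in which vertex $i$ receives a color in $\{1,\dots,b_i\}$. With $I$ vertices, we may assume that $b_i\le I$ and that the intervals have integer endpoints at most $2I$.

Use these intervals as windows. Take $I$ chargers with $G_j(t)=I+1-j$, and set $v_i=1$ and $e_i=|W_i|(I+1-b_i)$. Then $a_{ij}=1$ if $j\le b_i$, and $a_{ij}=0$ otherwise. The optimal value is $I$ exactly when the coloring exists. All numbers are polynomially bounded, and a fully polynomial scheme with $\varepsilon<1/I$ would decide the problem.

*Statement 2.* Håstad (2001) proves that, for every $\eta>0$, it is NP-hard to distinguish satisfiable formulas with $M$ clauses of exactly three literals from those in which at most $(7/8+\eta)M$ clauses can be satisfied.

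Given such a formula, create one charger for each literal. Number the clauses $1,\dots,M$ and the variables $M+1,M+2,\dots$. If $q$ is a clause, let $E_q$ be the set of its literals. If $q$ is a variable, let $E_q$ consist of its two literals. Define

$$
G_j(2q-1)=1+\gamma\,\mathbf 1\{j\in E_q\},\qquad G_j(2q)=2+\gamma-G_j(2q-1).
$$

Create one EV for each index $q$:

- For a clause, the window is the single slot $2q-1$, the energy request is $1+\gamma$, and the value is $2$.
- For a variable, the window is $[1,2q-1]$, the energy request is $(q-1)(2+\gamma)+1+\gamma$, and the value is its number $o_q$ of occurrences.

Each complete pair of slots supplies $2+\gamma$ at every charger. EV $q$ can therefore be served by charger $j$ exactly when $j\in E_q$.

Suppose that a variable EV is unserved. One of its two chargers serves at most $o_q/2$ clause EVs, and no other variable EV can use that charger. Replacing those clause EVs by the variable EV does not reduce welfare. Some optimal solution thus serves all variable EVs, for a total value of $3M$.

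Declare the literal occupied by each variable EV to be false. Clause EVs use distinct slots, so each can be served exactly when its clause contains a true literal. The optimal value is therefore $3M+2S$, where $S$ is the largest number of simultaneously satisfiable clauses. It is NP-hard to distinguish the value $5M$ from a value of at most $(19/4+2\eta)M$. Their ratio is $19/20+2\eta/5<19/20+\eta$, which proves the claim. ∎
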